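\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ks}{k^*_{\mathrm{std}}}
\newcommand{\hs}{\hat\sigma}

\title{Standardized Random Features in Finance:\\
A Short Proof of Kernel Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large return-prediction models often use Random Fourier Features that are
rescaled within each training window. \citet{F25} shows that the rescaled
features approximate a kernel that depends on the window, in place of the
Gaussian kernel. This paper gives a short proof of that theorem. First, I obtain
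convergence from the arithmetic--geometric mean inequality at three training
points, with no small-ball estimate. Second, I obtain training-set dependence by
evaluating each of two windows' kernels on the other window and using
$u+1/u\ge2$. The argument assumes less and proves more: three non-collinear
points suffice, the limit determines the training set, and it is never
shift-invariant.
\end{abstract}

\section{Introduction}

Random Fourier Features (RFF) have become a standard way to build
return-prediction models with far more parameters than observations
\citep{KMZ24}. Such models are usually interpreted through the Gaussian kernel
that the features approximate. In applications, however, each feature is first
divided by a scale estimated on the training window. The main theorem of
\citet[Theorem~4.1]{F25} says that this step changes the limit. The standardized
kernel still converges, but its limit depends on the training set and is in
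general not Gaussian.

The original convergence proof rests on a small-ball estimate for the random
scale. It bounds the joint density of all $T$ training phases, covers the bad
event by a lattice of balls in $\R^T$, and integrates the resulting tail bound. A
separate argument about shifted query points addresses the form of the limit. This
suggests a question: \textit{how much of this analysis does the theorem need?} I
answer it with two observations.

First, three training points are enough for convergence. By the
arithmetic--geometric mean (AM--GM) inequality, the inverse of the squared scale
is at most a constant times a product of three factors $|\cos\theta|^{-2/3}$.
These can be integrated one at a time, because $2/3<1$.

Second, the diagonal of the limit kernel averages to exactly one over the window
used to standardize it. Take two different windows and average each diagonal over
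the \emph{other} window. The results are $\E[V]$ and $\E[1/V]$ for a positive
random variable $V$ that is not almost surely one. Their sum exceeds two, so the
kernels differ.

Together these observations prove the theorem in about a page
(Appendix~\ref{app:main}). Independently of that proof, I also show that a single
classical calculation can replace the Fano arguments behind the lower bounds in
the same paper.

\subsection{Literature Review}

This paper draws on three lines of work. The first concerns random features.
\citet{RR07} introduce RFF and prove convergence for unstandardized features.
\citet{LCM20} study a different departure from the Gaussian kernel, which occurs
when the sample size and input dimension grow with the number of features.
Batch-dependent limit kernels also arise in the theory of batch normalization
\citep{Y19}.

The second concerns complexity in return prediction. \citet{KMZ24} find that
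market-timing performance improves with the number of RFF. \citet{N25} traces the
short-window results to volatility-timed momentum, and \citet{D26} reexamines the
theory in a Hilbert space setting. The closest work is \citet{F25}, and I know of
no other proof of its breakdown theorem. The theorem, its sine--cosine variant, and
the reduction of convergence to integrability of the inverse squared scale are all
due to that paper. Its argument for non-Gaussianity observes that a shift changes
the numerator of a random ratio but not the denominator, and infers that the mean
generically changes. Since different random variables can share a mean, that step
needs an inequality, which the comparison of two windows supplies.

The third provides the tools, all of which are classical. Splitting a singularity
by AM--GM is a familiar device, used for example on the integral that governs
transience of the three-dimensional random walk. The average of $V+1/V-2$ for a
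ratio $V$ is, up to normalization, the symmetrized Itakura--Saito or ``cosh''
distance of signal processing \citep{GM76}. The lower bound uses the hypercube
method of \citet{A83} with the two-point Bayes risk known from the bounded normal
mean problem \citep{CS81,DLM90}, and I claim no novelty for that method.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:breakdown} presents the
breakdown theorem, Section~\ref{sec:lower} treats the lower bounds, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendices~\ref{app:A} and~\ref{app:B}.

\section{Theoretical Setup and Assumptions}\label{sec:setup}

A training set is a fixed, nonempty list $\cT=(x_1,\dots,x_T)$ of points in
$\R^K$. Random predictors drawn independently of the features are covered by
conditioning. Two training sets are \emph{different} if their empirical
distributions differ. For lists without repetitions, this means that they differ
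as sets.

\begin{assumption}[Feature Construction]\label{ass:rff}
The pairs $(\omega,b),(\omega_1,b_1),(\omega_2,b_2),\dots$ are independent with
law $\cN(0,\gamma^2I_K)\times\mathrm{Uniform}[0,2\pi]$, where $\gamma>0$. The pair
$(\omega,b)$ defines the feature $z(x)=\sqrt2\cos(\omega^\top x+b)$.
\end{assumption}

Without standardization, $\E[z(x)z(x')]$ equals the Gaussian kernel
$k_G(x,x')=\exp(-\gamma^2\|x-x'\|^2/2)$. Standardization divides $z$ by $\hs_\cT$,
where
\begin{equation}\label{eq:scale}
\hs_\cT^2=\frac1T\sum_{t=1}^T z(x_t)^2
=1+\frac1T\sum_{t=1}^T\cos(2\omega^\top x_t+2b).
\end{equation}
This scale is almost surely positive, since for each $\omega$ only finitely many
$b$ make $z(x_1)$ vanish. For query points $x,x'\in\R^K$, put
\[
h(\omega,b)=\frac{z(x)z(x')}{\hs_\cT^2},\qquad
\ks(x,x'|\cT)=\E[h(\omega,b)].
\]
When $x=x'$ we have $h\ge0$, so the diagonal $\ks(x,x|\cT)$ is defined in
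$[0,\infty]$ for every training set.

\begin{assumption}[Non-Collinearity]\label{ass:three}
The training set contains three points that do not lie on a line.
\end{assumption}

\citet{F25} assumes that all $T$ points are affinely independent, and takes $T>2$
in the proof. These conditions imply Assumption~\ref{ass:three}. The restriction
$T>2$ is necessary: for one or two distinct points, the standardized kernel
diverges at some query point (Appendix~\ref{app:small}). Unlike affine
independence, Assumption~\ref{ass:three} allows $T>K+1$, as in a 60-month window
with 15 predictors. No condition on returns, feature covariances, or tails is
needed.

\section{Breakdown of the Kernel Approximation}\label{sec:breakdown}

With this notation in place, I state the theorem in the stronger form that the
proof delivers.

\begin{theorem}[Limit of the Standardized Kernel]\label{thm:main}
Under Assumptions~\ref{ass:rff} and~\ref{ass:three}:
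\begin{enumerate}[label=(\alph*)]
\item For all $x,x'\in\R^K$, the function $h$ is integrable and
\[
k^{(P)}_{\mathrm{std}}(x,x'):=\frac1P\sum_{i=1}^Ph(\omega_i,b_i)
\xrightarrow[P\to\infty]{\mathrm{a.s.}}\ks(x,x'|\cT).
\]
\item For every training set $\cS$ different from $\cT$, there is a point $x$ in
$\cS$ or $\cT$ with $\ks(x,x|\cS)\ne\ks(x,x|\cT)$. Moreover,
$x\mapsto\ks(x,x|\cT)$ is not constant. In particular, the limit is not
shift-invariant and is not equal to $k_G$.
\end{enumerate}
\end{theorem}

Each part follows from one inequality. With $\theta_t=\omega^\top x_t+b$, part~(a)
comes from
\[
|h|\le\frac T3\,|\cos\theta_1\cos\theta_2\cos\theta_3|^{-2/3},
\]
and part~(b) comes from
\[
\E\bigl[\hs_\cS^2/\hs_\cT^2\bigr]+\E\bigl[\hs_\cT^2/\hs_\cS^2\bigr]>2 .
\]
Appendix~\ref{app:main} gives the details. The method also covers the feature
pairs of \citet{KMZ24}, which are the subject of \citet[Corollary~4.1]{F25}.

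\begin{corollary}[Sine--Cosine Features]\label{cor:pair}
Suppose that $\cT$ contains three linearly independent points, and standardize
$\sin(\omega^\top x)$ and $\cos(\omega^\top x)$ separately by their root mean
squares on $\cT$. At each pair of query points, the empirical kernel converges
almost surely to a finite limit. The limit kernel is not shift-invariant, and it
determines the empirical distribution of $(\pm x_1,\dots,\pm x_T)$.
\end{corollary}

Any four affinely independent points satisfy this hypothesis. Three need not, and
then convergence can fail (Appendix~\ref{app:small}).

Theorem~\ref{thm:main} removes the qualification ``in general'' from the original
statement. No admissible window gives the Gaussian kernel, or even a multiple of a
Gaussian kernel with another bandwidth. In a rolling-window study, the limit
changes whenever the observation that enters differs from the one that leaves.

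\section{Information-Theoretic Barriers}\label{sec:lower}

The second theme of \citet{F25} is that weak signals cannot be learned from short
samples. I use the model in which the proofs of Theorems~5.1 and~5.2 of that paper
are carried out. In this section $z$ denotes the whole feature vector.

\begin{assumption}[Regression Model]\label{ass:reg}
The map $z:\R^K\to\R^P$ is fixed. The inputs $x_1,\dots,x_T$ may be dependent, and
each has law $\mu$. The matrix $\Sigma_z=\E_\mu[z(x)z(x)^\top]$ satisfies
$c_zI_P\preceq\Sigma_z\preceq C_zI_P$ with $c_z>0$. Returns are $r=Zw+\epsilon$,
where $Z$ has rows $z(x_t)^\top$ and $\epsilon\sim\cN(0,\sigma^2I_T)$ is
independent of the inputs.
\end{assumption}

The minimax risk is
\[
\mathcal R=\inf_{\hat f}\sup_{\|w\|_2\le B}\E\|\hat f-w^\top z\|_{L^2(\mu)}^2 .
\]
Let $\mathcal R(Z)$ be the same quantity with the expectation conditional on $Z$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
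Under Assumption~\ref{ass:reg}, for all $T,P\ge1$ and $0<\rho\le B$:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal R\ge c_z\rho^2\exp\bigl(-TC_z\rho^2/(P\sigma^2)\bigr)$.
\item If the features are bounded in absolute value by $\sqrt2$, as RFF are, then
almost surely $\mathcal R(Z)\ge c_z\rho^2\exp\bigl(-2T\rho^2/(P\sigma^2)\bigr)$.
\end{enumerate}
\end{theorem}

The proof gives the coordinates of $w$ independent random signs and bounds the
error in estimating each sign. Taking $\rho=B$ and then
$\rho^2=\min\{B^2,P\sigma^2/(C_zT)\}$ in part~(a) gives
\[
\mathcal R\ge c_zB^2\exp\Bigl(-\frac{TC_zB^2}{P\sigma^2}\Bigr),\qquad
\mathcal R\ge\frac{c_z}{e}\min\Bigl\{B^2,\frac{P\sigma^2}{C_zT}\Bigr\}.
\]
These imply both in-expectation bounds of \citet{F25}, with $1$ in place of $8$ in
the exponent and $P$ in place of $\log P$. Similarly, take
$\rho^2=\min\{1,4C_z\}B^2$ and then $\rho^2=\min\{B^2,P\sigma^2/(2T)\}$ in
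part~(b). Since $P\ge e\log P$,
\begin{align*}
\mathcal R(Z)&\ge c_z\min\{1,4C_z\}\,B^2\exp\Bigl(-\frac{8TC_zB^2}{P\sigma^2}\Bigr),\\
\mathcal R(Z)&\ge\frac{c_z\min\{1,64C_z\}}{128}
\min\Bigl\{B^2,\frac{\sigma^2\log P}{C_zT}\Bigr\}.
\end{align*}
Thus the two high-probability bounds of that paper hold with probability one and
with no requirement that $T\ge C_0P$, subject to one qualification. The last line
has the original constant $c_z/128$ only when $C_z\ge1/64$, and I do not claim
that constant otherwise. All of that paper's calibrations have $C_z\ge1$.

\section{Conclusion}\label{sec:conclusion}

The effect of standardization on the RFF kernel rests on two elementary facts.
First, three non-collinear observations make the inverse squared scale integrable,
so a limit exists. Second, the limit is normalized on its own training window, and
two different windows cannot each be normalized under the other's kernel. The
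limit therefore identifies the window, including its location, which rules out
shift-invariance.

\appendix

\section{Proofs for the Kernel Breakdown}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Step 1: Convergence}

Let $g(u)=|\cos u|^{-2/3}$. This function has period $\pi$, and
$\int_0^\pi g<\infty$ because the zeros of the cosine are simple. If $\xi$ has a
normal or uniform density $p$, then cutting the line into periods gives
\begin{equation}\label{eq:period}
\sup_{m\in\R}\E[g(m+\xi)]
\le\Bigl(\int_0^\pi g\Bigr)\sum_{n\in\mathbb Z}\ \sup_{[n\pi,(n+1)\pi]}p<\infty .
\end{equation}

Label the points so that $x_1,x_2,x_3$ are not collinear, and put
$\theta_t=\omega^\top x_t+b$. Keeping three terms of the first sum in
\eqref{eq:scale} and applying AM--GM,
\begin{equation}\label{eq:amgm}
|h|\le\frac{T}{\cos^2\theta_1+\cos^2\theta_2+\cos^2\theta_3}
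\le\frac T3\,g(\theta_1)g(\theta_2)g(\theta_3).
\end{equation}
Choose orthonormal vectors $e_1,e_2$ with $x_2-x_1=\alpha e_1$ and
$x_3-x_1=\beta e_1+\eta e_2$. Non-collinearity gives $\alpha\eta\ne0$. The
variables $\xi_j=\omega^\top e_j$ are independent $\cN(0,\gamma^2)$. The phase
$U=\theta_1\bmod2\pi$ is uniform given $\omega$, so it is independent of them.
The product in \eqref{eq:amgm} equals
\[
g(U)\,g(U+\alpha\xi_1)\,g(U+\beta\xi_1+\eta\xi_2).
\]
Integrate over $\xi_2$, then $\xi_1$, then $U$. By \eqref{eq:period}, each
integration bounds the last remaining factor by a finite constant. Hence
$\E|h|<\infty$, and the strong law of large numbers gives part~(a).

\subsubsection*{Step 2: Dependence on the Training Set}

For any training sets $\cS$ and $\cT$, definition \eqref{eq:scale} gives
\begin{equation}\label{eq:average}
\frac1{|\cS|}\sum_{x\in\cS}\ks(x,x|\cT)=\E\bigl[\hs_\cS^2/\hs_\cT^2\bigr].
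\end{equation}
In particular, each diagonal averages to one over its own training set. Suppose
that the two diagonals agree at all points of $\cS$ and $\cT$. Then each also
averages to one over the other set, so by \eqref{eq:average},
\[
\E\Bigl[\Bigl(\frac{\hs_\cS}{\hs_\cT}-\frac{\hs_\cT}{\hs_\cS}\Bigr)^2\Bigr]
=1+1-2=0 .
\]
Thus $\hs_\cS^2=\hs_\cT^2$ almost surely, and by continuity for all $(\omega,b)$.
Setting $b=0$ and $b=\pi/4$ in \eqref{eq:scale} shows that the characteristic
functions of the two empirical distributions have the same real and imaginary
parts. The distributions are therefore equal. This proves the first claim of
part~(b).

Finally, translating the training and query points by a vector $c\ne0$ replaces
$b$ by $b+\omega^\top c$ modulo $2\pi$, which preserves the law of $(\omega,b)$.
Hence
\[
\ks(x+c,x+c\,|\,\cT+c)=\ks(x,x|\cT).
\]
If the diagonal for $\cT$ were constant, the different training set $\cT+c$ would
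have the same diagonal, contradicting the first claim. Every shift-invariant
kernel, including $k_G$, has a constant diagonal, so part~(b) follows. \qed

\subsection{Proof of Corollary~\ref{cor:pair}}

Let $s_\cT^2$ and $c_\cT^2$ be the means of $\sin^2(\omega^\top x_t)$ and
$\cos^2(\omega^\top x_t)$ over $\cT$. The empirical kernel is an average of
independent copies of
\[
\frac{\sin(\omega^\top x)\sin(\omega^\top x')}{s_\cT^2}
+\frac{\cos(\omega^\top x)\cos(\omega^\top x')}{c_\cT^2}.
\]
Let $x_1,x_2,x_3$ be linearly independent. By AM--GM,
$c_\cT^{-2}\le\frac T3\prod_{t\le3}g(\omega^\top x_t)$, and the same holds for
$s_\cT^{-2}$ with the arguments shifted by $\pi/2$. By Gram--Schmidt, there are
independent normals $\xi_1,\xi_2,\xi_3$ such that $\omega^\top x_t$ is a linear
combination of $\xi_1,\dots,\xi_t$ with a nonzero coefficient on $\xi_t$.
Integrating in reverse order with \eqref{eq:period} shows that $s_\cT^{-2}$ and
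$c_\cT^{-2}$ are integrable, so the strong law applies.

The diagonal of the limit for $\cT$, averaged over a training set $\cS$, is
$\E[s_\cS^2/s_\cT^2+c_\cS^2/c_\cT^2]$. This equals two when $\cS=\cT$. If $\cS$
and $\cT$ have the same limit, then as in Step~2,
\[
\E\Bigl[\Bigl(\frac{s_\cS}{s_\cT}-\frac{s_\cT}{s_\cS}\Bigr)^2
+\Bigl(\frac{c_\cS}{c_\cT}-\frac{c_\cT}{c_\cS}\Bigr)^2\Bigr]=2+2-4=0 .
\]
The limit thus determines the continuous function $2c_\cT^2-1$, which is the
characteristic function of the symmetrized empirical distribution at $2\omega$.

By the half-angle formulas and the Riemann--Lebesgue lemma, the diagonal tends to
$\frac12\E[s_\cT^{-2}+c_\cT^{-2}]$ as $\|x\|\to\infty$. This exceeds two, because
$s_\cT^2+c_\cT^2=1$ and the two terms are unequal near $\omega=0$. The diagonal
averages to two over $\cT$, so it is not constant. \qed

\subsection{Why Three Points Are Needed}\label{app:small}

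Translate so that $x_1=0$. If $T=1$, take any $x\ne0$. If $T=2$ and $x_2\ne0$,
take $x=x_2/2$. With $x'=x$ and $\xi=\omega^\top x$, the function $h$ equals,
respectively,
\[
\frac{\cos^2(b+\xi)}{\cos^2b}
\qquad\text{or}\qquad
\frac{2\cos^2(b+\xi)}{\cos^2b+\cos^2(b+2\xi)} .
\]
Near $(b,\xi)=(\pi/2,\pi/2)$, the numerator and the density of $(b,\xi)$ are
bounded away from zero. The denominator is at most a constant times the squared
distance to that point. Since $\|v\|^{-2}$ is not integrable near the origin of
$\R^2$, we get $\E[h]=\infty$, and $k^{(P)}_{\mathrm{std}}(x,x)\to\infty$ almost
surely.

For sine--cosine features, take orthonormal $e_1,e_2$, the affinely independent
set $\cT=(0,e_1,e_2)$, and $x=x'=e_1/2$. With $\xi_j=\omega^\top e_j$, the sine
term is $3\sin^2(\xi_1/2)/(\sin^2\xi_1+\sin^2\xi_2)$. It has the same
non-integrable singularity at $(\xi_1,\xi_2)=(\pi,0)$.

\section{Proofs for Section~\ref{sec:lower}}\label{app:B}

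\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\hat f\in L^2(\mu)$. Let $\hat w^\top z$ be its orthogonal
projection onto the span of the features. Then
\[
\|\hat f-w^\top z\|^2_{L^2(\mu)}\ge(\hat w-w)^\top\Sigma_z(\hat w-w)
\ge c_z\|\hat w-w\|_2^2 .
\]
Put $\delta=\rho/\sqrt P$ and $w=\delta s$, with $s$ uniform on $\{-1,1\}^P$ and
independent of the inputs and noise. Since $\|w\|_2=\rho\le B$, the worst-case
risk is at least the risk averaged over $s$.

Fix $j$, let $Z_j$ be the $j$th column of $Z$, and put $a=\delta\|Z_j\|_2/\sigma$.
Condition on the inputs and on all signs except $s_j$. Let $Q$ be the law of $r$
when $w_j$ is replaced by zero. Given $s_j=\pm1$, the law of $r$ has density
$\exp(\pm L-a^2/2)$ with respect to $Q$, where
\[
L=\frac{\delta}{\sigma^2}Z_j^\top\Bigl(r-\sum_{i\ne j}w_iZ_i\Bigr)
\sim\cN(0,a^2)\quad\text{under }Q .
\]
With $u=\hat w_j/\delta$, the conditional mean of $(u-s_j)^2$ is therefore
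\[
e^{-a^2/2}\,\E_Q\bigl[(u^2+1)\cosh L-2u\sinh L\bigr]
\ge e^{-a^2/2}\,\E_Q\Bigl[\frac1{\cosh L}\Bigr]\ge e^{-a^2}.
\]
The first inequality minimizes the quadratic at $u=\tanh L$. The second is
Jensen's inequality with $\E_Q[\cosh L]=e^{a^2/2}$. Summing over $j$ and using
convexity of the exponential,
\[
\E\bigl[\|\hat f-w^\top z\|^2_{L^2(\mu)}\,\big|\,Z\bigr]
\ge c_z\delta^2\sum_{j=1}^Pe^{-\delta^2\|Z_j\|_2^2/\sigma^2}
\ge c_z\rho^2\exp\Bigl(-\frac{\rho^2\|Z\|_F^2}{P^2\sigma^2}\Bigr).
\]
For part~(a), average over $Z$ and apply Jensen's inequality with
$\E\|Z\|_F^2=T\operatorname{tr}\Sigma_z\le TPC_z$. For part~(b), use
$\|Z\|_F^2\le2TP$.
\end{proof}

\end{document}
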